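# ON THE LIMITS OF ASYMPTOTIC HYPERSTABILITY IN SWITCHED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**. Switching among strictly positive real systems can destroy hyperstability in Popov's sense, even with a shared state equation and arbitrarily long residence times. Three worst-case limits are obtained for stable, controllable, single-input single-output parameterizations $G_i$ with a common controllability Gramian. 1) If $0<\alpha\le \operatorname{Re}G_i(j\omega)\le\beta$, a long residence time guarantees asymptotic hyperstability when $\beta<4\alpha$, and in general it does not when $\beta>4\alpha$. The constant is $9$ for hodographs in the disc with diameter $[\alpha,\beta]$. The threshold is also found for other symmetric convex regions and for distinct Gramians. 2) Below the threshold, the worst-case minimum residence time is at least a group delay $D$ determined by the poles, and its ratio to $D$ tends to one as $\beta/\alpha\to1$. 3) Between long residences, the critical duration of a run of non positive real parameterizations is found exactly, in terms of bounds on their feedthrough and $H_2$ norm.

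## 1. Introduction

A controllable linear system with a strictly positive real transfer function is stable under every feedback satisfying Popov's integral inequality, [2-3]. De la Sen, Ibeas and Alonso-Quesada [1] proposed an extension to switched systems. It combines the extreme values of $\operatorname{Re}G_i(j\omega)$ with a minimum residence time at strictly positive real parameterizations and a maximum one at non positive real ones. Their Theorem 3(i),(iii) does not hold as stated, because their equation (6) omits the state inherited at each switch. For instance, let $\dot x=-x+u$, with $y=u$ in one parameterization and $y=u+15x$ in the other. The transfer functions are $1$ and $(s+16)/(s+1)$. Under $u=2x$, the first one raises $x$ from nearly $0$ to $1$ and absorbs about $2$ units of energy. Under $u=-3x$, the second one returns $x$ towards $0$ and releases about $9/2$ units. Both phases can be arbitrarily long.

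The closest earlier work is due to Hespanha [4]. He observed that slow switching can increase the $L_2$ gain, and he computed the slow-switching gain of a given system through a separation between Riccati solutions. Comparing the energy needed to reach a state with the energy recoverable from it, as is done below, follows his idea and Willems' theory [5]. Other results for given realizations use multiple storage functions [6], matrix inequalities [7-8], variational methods [9] or minimal realizations [10]. On the other hand, suitably chosen realizations can make arbitrary switching harmless, [11].

This paper determines how much can be guaranteed from frequency data of the kind used in [1] when the realizations are given. Theorems 1 and 2 find the threshold for the existence of a safe residence time. Theorem 3 gives lower bounds for that time, and Theorem 4 treats non positive real parameterizations. To our knowledge, no such sharp frequency-domain limits were known. Sharpness always refers to a class of systems, and the cases of equality at the thresholds are not treated.

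## 2. The closed-loop system

Consider the $n$-dimensional single-input single-output system

$$\dot x=A_{\sigma(t)}x+b_{\sigma(t)}u,\qquad y=c_{\sigma(t)}^Tx+d_{\sigma(t)}u \tag{1}$$

with finitely many real parameterizations and transfer functions $G_i(s)=c_i^T(sI-A_i)^{-1}b_i+d_i$, where:

1) The law $\sigma$ is piecewise constant, with switching time instants $0=t_0<t_1<\dots$ that do not accumulate. It has minimum residence time $T$ if $t_{k+1}-t_k\ge T$ for all $k$.

2) The feedback is subject only to Popov's inequality, in the form (4) of [1]:

$$E(t):=\int_0^t uy\,d\tau\le\gamma,\qquad\forall t\ge0. \tag{2}$$

The system is *hyperstable* under $\sigma$ if there is $C$ such that (2) implies $|x(t)|^2\le C(|x(0)|^2+\gamma)$ for all locally square-integrable inputs. It is *asymptotically hyperstable* if (2) also implies $x(t)\to0$.

3) Each $A_i$ is Hurwitz and each $(A_i,b_i)$ is controllable. The Gramian $W_i$ solves $A_iW_i+W_iA_i^T+b_ib_i^T=0$, and $V_i(x):=x^TW_i^{-1}x$. The *mismatch* $\mu\ge1$ is the least number such that $W_i\le\mu W_l$ for all $i,l$. A shared pair $(A,b)$ gives $\mu=1$.

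4) The *peak group delay* is

$$D:=\max_i\ \sup_{\omega\in\mathbf R}\ \sum_{\lambda}\frac{2|\operatorname{Re}\lambda|}{|j\omega-\lambda|^2}, \tag{3}$$

where $\lambda$ runs over the eigenvalues of $A_i$ with multiplicity. The sum is the group delay of the all-pass function with these poles. If all eigenvalues equal $-\rho$, then $D=2n/\rho$.

5) A *region* $\Omega\subset\mathbf C$ is a closed convex set with nonempty interior, symmetric about the real axis, whose real parts fill an interval $[\alpha,\beta]$ with $0<\alpha<\beta<\infty$. Put $\kappa=\beta/\alpha$, $m=(\alpha+\beta)/2$ and $r=(\beta-\alpha)/2$. The points of $(\alpha,\beta)$ are interior to $\Omega$. The main cases are the *strip* $\alpha\le\operatorname{Re}z\le\beta$ and the *disc* $|z-m|\le r$. A parameterization is *in* $\Omega$ if its hodograph $G_i(j\mathbf R)$ lies in $\Omega$. It is then strictly positive real, with relative order zero.

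6) Let $f(z)=\sum_{l\ge0}f_lz^l$ be the Riemann map of the unit disc onto the interior of $\Omega$, with $f_0=m$ and $f_1>0$. Its coefficients are real. Let $M$ be the operator on real $\ell^2(\mathbf Z)$ with symbol $\operatorname{Re}f$, that is, $M_{kk}=f_0$ and $M_{kl}=f_{|k-l|}/2$ for $k\neq l$. Thus $\alpha I\le M\le\beta I$. For a sequence or a function $w$, let $w_-$ and $w_+$ be its parts at negative and nonnegative arguments. Define

$$Q_M(w):=\langle Mw,w\rangle-\langle Mw_-,w_-\rangle,\qquad h=h(\Omega):=\sup_{\|w_-\|=1}\big(-Q_M(w)\big). \tag{4}$$

The destabilizing devices constructed below are dynamic and time-varying. However, the failure of [1, Theorem 3(i)] does not depend on allowing such devices. Take $A_i=-I_2$, $d_i=1$, $b_1=e_1$, $c_1=-8e_2$, $b_2=e_2$ and $c_2=-8e_1$, so that $G_1=G_2=1$. With $u=-y$ and unit residence times, the monodromy matrix is $e^{-2}\begin{pmatrix}1&4\\4&17\end{pmatrix}$, which is unstable. This persists under small perturbations that keep $A_1=A_2$ and make the realizations minimal.

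## 3. The input-output energy across switching time instants

The first result identifies $h$ as the largest energy recoverable per unit of $\int u^2$ spent in the past.

**Lemma 1** (*recoverable energy*). The following properties hold:

**(i)** $0<h\le(\sqrt\beta-\sqrt\alpha)^2$. Equality holds for the strip, while $h=(\sqrt\beta-\sqrt\alpha)^2/4$ for the disc.

**(ii)** If $G$ is real, rational, proper and stable, with hodograph in $\Omega$, then

$$\int_0^\infty u\,Gu\,dt\ge-h\|u_-\|^2,\qquad\forall u\in L^2(\mathbf R). \tag{5}$$

**(iii)** If $0<h'<h$, there are such a $G$ and a continuous, compactly supported $u$ with $\|u_-\|=1$ and $\int_0^\infty u\,Gu\,dt<-h'$.

**Proof**: (i) Taking $w_{-1}=1$, $w_0$ small and negative, and all other entries zero shows that $h>0$. Put

$$\eta=\tfrac14(\sqrt\beta-\sqrt\alpha)^2,\qquad \eta'=\tfrac14(\sqrt\beta+\sqrt\alpha)^2,$$

so that $\eta+\eta'=m$ and $4\eta\eta'=r^2$. Write $M=mI+rS$ with $\|S\|\le1$. If $\|w_-\|=1$ and $\|w_+\|=a$, then

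$$Q_M(w)=ma^2+r\langle S(w_++2w_-),w_+\rangle\ge ma^2-ra\sqrt{a^2+4}\ge ma^2-\eta'a^2-\eta(a^2+4)=-4\eta .$$

This bound is a form of the Shisha-Mond inequality [12].

For the strip, the symbol of $S$ takes exactly the values $\pm1$, so $S^2=I$. By the Hartman-Wintner theorem [13], the spectrum of a Toeplitz operator with bounded real symbol is the whole interval between the essential extremes of the symbol. Hence, with $\theta=\sqrt{\eta/\eta'}\in(0,1)$, there is a sequence of real unit vectors $v=v_+$ such that $(Sv)_++\theta v\to0$. Then $\|(Sv)_-\|^2\to1-\theta^2$. The choice $w=av-(Sv)_-/\|(Sv)_-\|$ gives

$$Q_M(w)\to(m-r\theta)a^2-2ra\sqrt{1-\theta^2}.$$

Since $m-r\theta=\eta'-\eta$, the minimum over $a$ is $-r^2(1-\theta^2)/(\eta'-\eta)=-4\eta$.

For the disc, $f(z)=m+rz$ and

$$Q_M(w)=\sum_{k\ge0}\big(\sqrt{\eta'}\,w_k+\sqrt\eta\,w_{k-1}\big)^2-\eta w_{-1}^2 .$$

This is at least $-\eta\|w_-\|^2$, with equality if $w_k=(-\theta)^{k+1}$ for $k\ge-1$ and $w_k=0$ otherwise.

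(ii) By causality and Parseval's theorem,

$$\int_0^\infty u\,Gu\,dt=Q_{\operatorname{Re}G}(u), \tag{6}$$

where $\operatorname{Re}G(j\omega)$ acts as a Fourier multiplier. Constant $G$ satisfy (5), so assume that $G$ is not constant. By Poisson's formula, convexity and the open mapping theorem, $G$ maps the open right half-plane into the interior of $\Omega$. Thus $H=f^{-1}\circ G$ is analytic there, with $|H|<1$. By Carathéodory's theorem [14, Theorem I.2.1], $H$ is a locally uniform limit of rational inner functions $B$. They can be taken real and nonconstant, since Schur's algorithm preserves real coefficients.

Fix such a $B$, and let $\{e_l\}$ be an orthonormal basis of $L^2(\mathbf R_+)\ominus BL^2(\mathbf R_+)$. The functions $B^ke_l$, $k\in\mathbf Z$, form an orthonormal basis of $L^2(\mathbf R)$, and those with $k\ge0$ span $L^2(\mathbf R_+)$. In this basis, the multiplier $\operatorname{Re}f(B(j\omega))$ is a direct sum of copies of $M$. Therefore (4) gives

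$$Q_{\operatorname{Re}f\circ B}(u)\ge-h\|u_-\|^2 .$$

The harmonic functions $\operatorname{Re}f\circ B$ are uniformly bounded and converge pointwise to $\operatorname{Re}G$. Their boundary values thus converge weak-$*$ in $L^\infty$. Since $|\hat u|^2$ and $|\widehat{u_-}|^2$ are integrable, (5) follows in the limit.

(iii) Choose a finitely supported $w$ with $\|w_-\|=1$ and $Q_M(w)<-h'$. This inequality persists if $f$ is replaced by a Fejér mean $F$ of large order. The polynomial $F$ maps the closed unit disc into $\Omega$, by convexity. Put

$$B=\frac{1-s}{1+s},\qquad G=F(B),\qquad u=\sum_k w_kB^ke,$$

where $e(t)=\sqrt2e^{-t}$ for $t\ge0$ and $e(t)=0$ otherwise. The same orthonormal expansion gives $\|u_-\|=1$ and $Q_{\operatorname{Re}G}(u)<-h'$. Finally, approximate $u$ in $L^2$ and normalize. □

The next result replaces inequality (7) of [1].

**Lemma 2** (*energy on a residence interval*). Let one parameterization be active on a bounded interval $J$, and omit its index. Let $V^0$ and $V^1$ be the initial and final values of $V(x(t))$, and put $U=\int_Ju^2$ and $E_J=\int_Juy$. The following properties hold:

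**(i)** $\dot V\le u^2$ and $\int_JV\,dt\le D(V^0+U)$.

**(ii)** If the parameterization is in $\Omega$, then

$$E_J\ge-hV^0,\qquad E_J\ge\alpha(V^0+U)-\beta V^0. \tag{7}$$

**(iii)** If, furthermore, $|J|\ge T$, then, with $\delta=D/T$,

$$E_J\ge\alpha_TV^1-h_TV^0,\qquad \alpha_T:=\frac{\alpha}{1+\kappa\delta},\qquad h_T:=\frac{h+\kappa\delta\beta}{1+\kappa\delta}\ge h. \tag{8}$$

**Proof**: Let $J$ start at $0$, and use coordinates in which $W=I$. Then $A+A^T=-bb^T$, so

$$\dot V=u^2-(u-b^Tx)^2. \tag{9}$$

Extend $u$ by zero after $J$, and by $b^Te^{-A^Tt}x(0)$ for $t<0$. This input produces $x(0)$ from rest at $-\infty$, and $\|u_-\|^2=V^0$. With $R=(j\omega I-A)^{-1}$, one has $bb^T=R^{-1}+(R^*)^{-1}$. Hence

$$|Rb|^2=\operatorname{tr}(R+R^*)\le D,$$

and Parseval's theorem completes Property (i). Property (ii) follows from (5) and (6), applied to the extended input.

For Property (iii), use Property (i) to choose $t\in J$ with $V(x(t))\le\delta(V^0+U)$. Apply the first inequality of (7) before $t$. Apply the second one after $t$, together with $\dot V\le u^2$. This gives

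$$E_J\ge-hV^0+\alpha V^1-\beta\delta(V^0+U).$$

By (7), $V^0+U\le(E_J+\beta V^0)/\alpha$, and substitution yields (8). Finally, $h_T\ge h$ because $h<\beta$. □

A *generating cycle* is a finite sequence of parameterizations and residence times, together with a bounded piecewise continuous input, that gives $\int uy<0$ from the zero state. The device used next is a periodic version of the energy tanks of [15].

**Lemma 3** (*instability from a generating cycle*). Lengthen the first and last intervals of a generating cycle by $L_1,L_2\ge0$, and repeat the resulting switching pattern periodically. If $L_1+L_2$ is large enough, then (1) is not hyperstable under this law. More precisely, there is a bounded periodic gain $K(t)$ such that the lossless device

$$\dot z=K(t)y,\qquad u=-K(t)z \tag{10}$$

produces an unbounded state $x$.

**Proof**: Place the original cycle on $[0,\tau]$. Put $P=\tau+L_1+L_2$ and $u=0$ on $(\tau,P)$. Then $x(P)=\Phi x(0)+\xi$, where $\Phi$ and $\xi$ tend to zero as $L_1+L_2\to\infty$.

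For $\lambda\in(1,2]$, take $x(0)=(\lambda I-\Phi)^{-1}\xi$. Then $x(P)=\lambda x(0)$, and $x(0)$ is small uniformly in $\lambda$. For large $L_1+L_2$, there are thus $\varepsilon,C>0$, independent of $\lambda$, such that $E(P)\le-\varepsilon$ and $E\le C$ on $[0,P]$.

Extend the trajectory to $\mathbf R$ by $(x,u)(t+P)=\lambda(x,u)(t)$. Choose $\lambda$ so close to $1$ that $\gamma:=-E(P)/(\lambda^2-1)>C$. Then

$$\gamma-E(t+P)=\lambda^2(\gamma-E(t))>0 .$$

Put $z=\sqrt{2(\gamma-E)}$ and $K=-u/z$. The gain $K$ is bounded and periodic, and (10) holds. Since $uy=-z\dot z$, the device satisfies Popov's inequality from any initial time, in particular from $-L_1$. The state is not identically zero, because $u\not\equiv0$ and $b_i\neq0$. It is therefore unbounded. □

## 4. Asymptotic hyperstability and its limits

**Theorem 1**. Assume that all parameterizations are in $\Omega$ and that $\mu h<\alpha$. Then (1) is asymptotically hyperstable under every law with minimum residence time

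$$T>T^*:=\frac{\mu\kappa^2}{1-\mu h/\alpha}\,D. \tag{11}$$

**Proof**: Condition (11) is equivalent to $\varepsilon:=\alpha_T/\mu-h_T>0$. Put $v_k=V_{\sigma(t_k)}(x(t_k))$. The final value $V^1$ on the interval ending at $t_k$ is at least $v_k/\mu$.

Let $t_N$ be the last switching time instant not exceeding $t$. Apply (8) on the complete intervals and the first inequality of (7) on $[t_N,t]$. Separately, add the second inequality of (7) over all these intervals. One obtains

$$E(t)\ge\varepsilon\sum_{k=1}^Nv_k-h_Tv_0,\qquad E(t)\ge\alpha\int_0^tu^2-\beta\sum_{k=0}^Nv_k. \tag{12}$$

Thus (2) implies $\sum_kv_k+\int_0^\infty u^2\le C(v_0+\gamma)$ for some constant $C$. On the $k$-th interval,

$$V_{\sigma(t_k)}(x(t))\le v_k+\int_{t_k}^tu^2 .$$

This proves hyperstability, and also $x(t)\to0$ if there are infinitely many switches. Otherwise, $x(t)\to0$ because the last matrix is Hurwitz and $u\in L^2$. □

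The condition $\mu h<\alpha$ cannot be improved, whatever residence time is imposed.

**Theorem 2**. Let $\Omega$ be a region, and let $\mu\ge1$ satisfy $\mu h>\alpha$. There are two minimal parameterizations in $\Omega$, with $A_1=A_2$ and $b_1=\sqrt\mu\,b_2$, and hence with mismatch $\mu$, such that the following holds. For every sufficiently large $T$, alternating them with residence time $T$ is not hyperstable.

**Proof**: Choose $h'<h$ and $\alpha_1\in(\alpha,\beta)$ with $\alpha_1<\mu h'$. Take $G$ and $u$ from Lemma 1(iii), with $u$ supported in $[-\tau,\tau]$. The function $G$ is not constant. Let the second parameterization be a minimal realization $(A,b,c,d)$ of $G$, and let the first one be $(A,\sqrt\mu\,b,\varepsilon c,\alpha_1)$. For small $\varepsilon>0$, the first one is minimal and in $\Omega$.

Apply $u/\sqrt\mu$ to the first parameterization on $[-\tau,0)$, starting from rest. The energy is $\alpha_1/\mu+O(\varepsilon)$. The state reached is the one that $u_-$ would produce in the second parameterization. Applying $u$ to the second one on $[0,\tau]$ therefore gives energy less than $-h'$. This is a generating cycle for small $\varepsilon$, and Lemma 3 applies with $L_1=L_2=T-\tau$. □

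By Lemma 1(i), Theorems 1 and 2 give the following critical values of $\beta/\alpha$.

| Region | Common Gramian | Mismatch $\mu$ |
|---|---|---|
| Strip | $4$ | $(1+\mu^{-1/2})^2$ |
| Disc | $9$ | $(1+2\mu^{-1/2})^2$ |

The next result shows that the factor $D$ in (11) is unavoidable, however small the region is.

**Theorem 3**. Let $\Omega$ be a region and $\rho>0$. The following properties hold:

**(i)** For every $\theta\in(0,1)$ and all large $n$, there are two parameterizations in $\Omega$, of order $n$, with a common Gramian and all eigenvalues at $-\rho$, that are not hyperstable under some periodic law with minimum residence time $\theta D=2\theta n/\rho$.

**(ii)** There is an integer $N$, depending only on $\Omega$, with the following property. For all large $n$, there are $N+1$ parameterizations in $\Omega$, of order $n$, with a common pair $(A,b)$ and all eigenvalues at $-\rho$, that are not hyperstable under some periodic law with minimum residence time $D/N=2n/(N\rho)$.

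**Proof**: Rescale time so that $\rho=2n$ and $D=1$. We use the Laguerre approximation of a delay line, [16]. Define $(A,b)$ by

$$\psi_0=u,\qquad \dot x_l=-\rho x_l+\sqrt{2\rho}\,\psi_{l-1},\qquad \psi_l=\sqrt{2\rho}\,x_l-\psi_{l-1},\qquad 1\le l\le n.$$

Then $\frac d{dt}x_l^2=\psi_{l-1}^2-\psi_l^2$. Adding these identities and comparing coefficients gives

$$A+A^T=-bb^T,\qquad \psi_n=(-1)^n(u-b^Tx).$$

Since $A$ is triangular with diagonal $-\rho$, both $(A,b)$ and $(A^T,b)$ are controllable with Gramian $I$.

The transfer function from $u$ to $\psi_l$ is $((2n-s)/(2n+s))^l$. By dominated convergence, for a fixed $u\in L^2$ applied from rest,

$$\psi_l\to u(\cdot-\tau)\ \text{ in }L^2\qquad\text{as } n\to\infty,\ l/n\to\tau. \tag{13}$$

Choose $r_0>0$ such that $\Omega$ contains the disc $|z-m|\le r_0$. Every output $y=mu-r_0\psi_l$ then defines a parameterization in $\Omega$. Put $\bar u=r_0/(2m)$, and fix an integer $N>4m^2/r_0^2$.

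Property (ii) is proven first. For $k=0,\dots,N$, use $y=mu-r_0\psi_{\lfloor kn/N\rfloor}$ on $[k/N,(k+1)/N)$. Take $u=1$ on the first interval and $u=\bar u$ on the others. By (13), each output reads the first pulse in the limit, and the total energy tends to

$$\frac1N\Big(m-r_0-\frac{Nr_0^2}{4m}\Big)<0 .$$

Lemma 3 applies for large $n$.

For Property (i), assume without loss of generality that $\theta\ge1/2$, and put $\ell=1-\theta$. The first parameterization is $(A,b)$ with $y=mu-r_0\psi_{\lfloor\ell n\rfloor}$. The second one is $(A^T,b,0,m)$, which will run the line backwards.

Apply $u=1$ to the first parameterization on $[-\ell,0)$, starting from rest, and call the resulting state $\xi$. By (13), the energy tends to $m\ell$. A *round trip* consists of the first parameterization on $[0,\theta)$, followed by the second one on $[\theta,2\theta)$, with $u=\bar u$ on $[0,\ell)$ and $u=0$ afterwards. Starting from $\xi$, (13) shows that its energy tends to $-\ell r_0^2/(4m)$ and that $\int_0^\theta\psi_n^2\to0$.

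On $[0,\theta]$ one has $\dot x=-A^Tx+(-1)^nb\psi_n$. Thus $t\mapsto x(\theta-t)$ solves the second state equation with input $\pm\psi_n(\theta-t)$. By Lemma 2(i),

$$\big|e^{A^T\theta}x(\theta)-\xi\big|^2\le\int_0^\theta\psi_n^2\to0 .$$

The round trip therefore ends at $\xi+o(1)$.

A change $\zeta$ of the initial state changes the final state by at most $|\zeta|$. It changes each $\psi_l$ by at most $|\zeta|$ in $L^2(0,\theta)$, since $\frac d{dt}\sum_{i\le l}x_i^2=-\psi_l^2$ for zero input. Both estimates are uniform in $n$. Hence the initial pulse followed by $N$ round trips has total energy tending to

$$\ell\Big(m-\frac{Nr_0^2}{4m}\Big)<0 .$$

All residence times are at least $\theta$, and Lemma 3 completes the proof. □

Consider the class of all systems in $\Omega$ with a common Gramian, where $h<\alpha$. By Theorems 1 and 3(i), the infimum of the ratios $T/D$ that guarantee asymptotic hyperstability throughout this class lies in

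$$\Big[\,1,\ \frac{\kappa^2}{1-h/\alpha}\,\Big].$$

It tends to $1$ as $\kappa\to1$, since $h/\alpha\le(\sqrt\kappa-1)^2$. By Theorem 3(ii), the required residence time grows linearly with the order even if only the output equation switches and the poles stay at $-\rho$.

It remains to admit non positive real parameterizations. Fix $d,\nu>0$. Call the parameterizations in $\Omega$ *regular*, and allow further *exceptional* ones, subject only to item 3 of Section 2 and to

$$d_i\ge d,\qquad \|G_i-d_i\|_{H_2}^2=c_i^TW_ic_i\le\nu^2. \tag{14}$$

A *burst* is a maximal time interval on which only exceptional parameterizations are active. No minimum residence time is imposed inside a burst, and $D$ is now computed from the regular parameterizations only.

**Theorem 4**. Assume that $h<\alpha$, and consider systems whose parameterizations all have the same Gramian. Put

$$\tau^*:=\frac4{\nu^2}\int_h^\alpha\max(d-q,0)\,dq. \tag{15}$$

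The following properties hold:

**(i)** If $0<\tau<\tau^*$, there is $C=C(\Omega,d,\nu,\tau)$ such that every such system is asymptotically hyperstable under every law whose bursts last at most $\tau$ and whose regular residence times are at least $CD$.

**(ii)** If $\tau>\tau^*$, there is such a system that is not hyperstable under periodic laws with arbitrarily long regular residence times and one burst, shorter than $\tau$, per period.

**Proof**: (i) Choose $h<q_1<q_0<\alpha$ and $d'\in(q_0,d)$ such that

$$\tau<\frac4{\nu^2}\int_{q_1}^{q_0}(d'-q)\,dq.$$

During a burst, let $q$ start at $q_0$ and solve $\dot q=-\nu^2/(4(d'-q))$. Then $q\ge q_1$ throughout the burst. Since $\dot V\le u^2$ and $|c_i^Tx|\le\nu\sqrt V$, completing a square gives

$$\frac d{dt}(qV)\le qu^2-\frac{\nu^2V}{4(d'-q)}\le d'u^2-\nu|u|\sqrt V\le uy-(d-d')u^2 .$$

Every initial part $J$ of a burst thus satisfies

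$$E_J\ge q_1V^1-q_0V^0+(d-d')U. \tag{16}$$

Choose $C$ so that $T=CD$ gives $h_T<q_1<q_0<\alpha_T$. Cut time into regular intervals and bursts, and add (8) and (16). If the last, incomplete interval is regular, use (7) on it. At each junction, the coefficient of $V$ is one of $\alpha_T-h_T$, $\alpha_T-q_0$ and $q_1-h_T$, all of which are positive. This gives the first inequality of (12), with other constants and with $v_k$ the values of $V$ at the cuts. The second one follows from (7) and (16). The proof then ends as in Theorem 1.

(ii) Fix a small $\varepsilon>0$. Take $G$ and $u$ from Lemma 1(iii) with $h'=h-\varepsilon$, and realize $G$ minimally as $(A,b,c,d_G)$ with Gramian $I$. The state produced by $u_-$ has norm at most $1$ by Lemma 2(i). It is nonzero, since no energy is recoverable from rest. After scaling, there is thus a unit vector $\xi$ from which this parameterization gives energy less than $-(h-\varepsilon)$ in finite time.

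The regular parameterization $(A,b,0,\alpha+\varepsilon/2)$ steers $0$ to $\xi$ in finite time with energy less than $\alpha+\varepsilon$, because the finite-time Gramians tend to $I$. A burst is now inserted between these two phases.

For a large constant $g_0$, define $g=\min\{g_0,\nu/(2(d-q))\}$ if $q<d$, and $g=g_0$ otherwise. Let $q$ start at $\alpha+\varepsilon$ and solve

$$\dot q=(d-q)g^2-\nu g .$$

Where $g<g_0$, one has $\dot q=-\nu^2/(4(d-q))$. Elsewhere, $\dot q\le-\nu g_0/2$. Therefore $q$ reaches $h-\varepsilon$ at a time

$$\tau'\le\frac4{\nu^2}\int_{h-\varepsilon}^{\alpha+\varepsilon}\max(d-q,0)\,dq+\frac{2(\alpha-h+2\varepsilon)}{\nu g_0},$$

which is less than $\tau$ for small $\varepsilon$ and large $g_0$.

On $[0,\tau']$, use the time-varying quadruple

$$\big(-\tfrac12g^2\xi\xi^T,\ g\xi,\ -\nu\xi,\ d\big) \tag{17}$$

with input $u=g\chi$, where $\dot\chi=g^2\chi/2$ and $\chi(0)=1$. Starting from $\xi$, the state is $x=\chi\xi$, and

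$$uy=(dg^2-\nu g)\chi^2=\frac d{dt}(q\chi^2).$$

The energy of the burst is thus $(h-\varepsilon)\chi(\tau')^2-(\alpha+\varepsilon)$. Scale the input of the last phase by $\chi(\tau')$. The energies of the three phases then have a strictly negative sum.

Keep this input fixed. In (17), replace $g$ by a uniformly close positive step function, and add to the state matrix a small skew-symmetric $\Sigma$ with $(\Sigma,\xi)$ controllable. One can take $\Sigma$ tridiagonal, with nonzero subdiagonal, in an orthonormal basis starting with $\xi$. The total energy remains negative by continuity.

The finitely many resulting pairs are controllable and satisfy $A_i+A_i^T=-b_ib_i^T$. Hence they are Hurwitz with Gramian $I$, and (14) holds. We have obtained a generating cycle whose first and last parameterizations are regular, and Lemma 3 completes the proof. □

## References

[1] M. De la Sen, A. Ibeas and S. Alonso-Quesada, "On the asymptotic hyperstability of switched systems", arXiv:1309.5511, 2013.

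[2] V. M. Popov, *Hyperstability of Control Systems*, Springer, 1973.

[3] B. D. O. Anderson, "A simplified viewpoint of hyperstability", *IEEE Trans. Automat. Control* 13, 1968.

[4] J. P. Hespanha, "Root-mean-square gains of switched linear systems", *IEEE Trans. Automat. Control* 48, 2003.

[5] J. C. Willems, "Dissipative dynamical systems, Parts I and II", *Arch. Rational Mech. Anal.* 45, 1972.

[6] J. Zhao and D. J. Hill, "Dissipativity theory for switched systems", *IEEE Trans. Automat. Control* 53, 2008.

[7] J. C. Geromel, P. Colaneri and P. Bolzern, "Passivity of switched linear systems: analysis and control design", *Systems Control Lett.* 61, 2012.

[8] C. Briat, "Convex lifted conditions for robust stability analysis and stabilization of linear discrete-time switched systems", arXiv:1311.1309, 2013.

[9] M. Margaliot and J. P. Hespanha, "Root-mean-square gains of switched linear systems: a variational approach", *Automatica* 44, 2008.

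[10] Y. Chitour, P. Mason and M. Sigalotti, "A characterization of switched linear control systems with finite $L_2$-gain", arXiv:1509.03818, 2015.

[11] J. P. Hespanha and A. S. Morse, "Switching between stabilizing controllers", *Automatica* 38, 2002.

[12] O. Shisha and B. Mond, "Bounds on differences of means", in *Inequalities*, Academic Press, 1967.

[13] P. Hartman and A. Wintner, "The spectra of Toeplitz's matrices", *Amer. J. Math.* 76, 1954.

[14] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[15] V. Duindam and S. Stramigioli, "Port-based asymptotic curve tracking for mechanical systems", *Eur. J. Control* 10, 2004.

[16] P. M. Mäkilä and J. R. Partington, "Laguerre and Kautz shift approximations of delay systems", *Int. J. Control* 72, 1999.
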